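\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Zero Privacy in Two-user FCFS Schedulers for Clock Periods $T\geq 1/(1-\lambda)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The timing side channel of a discrete-time first-come-first-serve (FCFS) scheduler is revisited. A user sends unit jobs as a Bernoulli process of rate $0<\lambda<1$. An attacker, sending unit jobs at a rate below $1-\lambda$, tries to count the user's jobs in each clock period of $T$ slots. Gong, Kiyavash and Venkitasubramaniam showed that the equivocation rate of these counts can be made arbitrarily small if the attacker can afford one job per period. We give a short proof of their theorem for all $T\geq 1/(1-\lambda)$. It bounds the attacker's uncertainty by the entropy of the scheduler's idle slots, and counts those slots with the law of large numbers. We also show that the privacy is positive for every smaller $T$, so the proof covers all cases in which the theorem is true.
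\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{job} that waits in a shared queue tells its owner something about the jobs ahead of it. Under the first-come-first-serve (FCFS) policy, the waiting time is an exact reading of the backlog. An attacker who shares a router or a processor with another user can therefore monitor that user by timing his own jobs.

Gong, Kiyavash and Venkitasubramaniam~\cite{gkv} measured this timing side channel by the equivocation rate $\mathcal{P}^T$ of the user's job counts over periods of $T$ slots. Their main theorem~\cite[Theorem~3.6]{gkv} is that $\mathcal{P}^T=0$ under FCFS, provided the attacker has enough rate to probe every period. Their proof goes through the steady state of the queue. It establishes positive recurrence of two Markov chains, starting from a Foster--Lyapunov argument, and bounds the equivocation by a stationary expectation. It then introduces a second queue fed by a virtual attack, studies that queue in heavy traffic with a $z$-transform, and returns to the real queue by stochastic domination.

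All of these steps can be avoided. Suppose the attacker reads the backlog at both ends of a period. If he also knew in which slots the scheduler was idle, conservation of jobs would give him the user's count. His uncertainty is thus at most the entropy of the idle slots. Their frequency is the unused capacity, which he can make as small as he likes, and a sparse binary sequence has small entropy.

\subsection{Related Work}

The closest work is~\cite{gkv}, which contains the only earlier proof of the theorem known to us. We take from it the model, the metric, and the principle of the attack: probe at the period boundaries, and spend the remaining rate on keeping the scheduler busy. Its precursor~\cite{gkv11} treated Bernoulli attackers. Kadloor, Kiyavash and Venkitasubramaniam~\cite[Theorem~4.2]{kkv} have a short proof of exact recovery in a continuous-time model. There the attacker may send jobs smaller than the user's, which is not allowed here. Gong and Kiyavash~\cite[Theorem~4.3]{gk} determined how much FCFS leaks about individual slots, which is the case $T=1$. In the covert channel of Ghassami and Kiyavash~\cite{ghk}, the receiver adds packets to keep the queue from emptying. Under our strict rate constraint a positive fraction of the slots is idle, so their effect has to be bounded.

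Our tools are classical. The queue recursion is Lindley's~\cite{lindley}, and the count of idle slots in Lemma~\ref{lem:idle} is the standard rate stability argument (see, e.g.,~\cite{chenyao}), which we prove in full. Sample-path relations between probe timings, cross traffic and idle time are also familiar in bandwidth estimation~\cite{liu}. The simplification comes from using the whole idle sequence as side information, so that the distribution of the queue length is not needed.

For a Bernoulli user of rate $0<\lambda<1$ and unit jobs, this paper proves the following.
\begin{itemize}
\item If $T\geq 1/(1-\lambda)$, then $\mathcal{P}^T=0$. Deterministic periodic attacks suffice (Theorem~\ref{thm:main}).
\item If $T<1/(1-\lambda)$, then $\mathcal{P}^T>0$, even against randomized and adaptive attacks (Theorem~\ref{thm:lower}).
\end{itemize}
The second result settles the range of the theorem. The assumption printed in~\cite[Section~III-A]{gkv} is $T\geq\lfloor 1/(1-\lambda)\rfloor$, while the attack used there requires $T>1/(1-\lambda)$. The exact condition is $T\geq\lceil 1/(1-\lambda)\rceil$.

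Section~\ref{sec:problem} sets up the model. Section~\ref{sec:fcfs} contains the proof of the main theorem. Section~\ref{sec:short} treats shorter clock periods, and Section~\ref{sec:con} concludes. The Appendix deals with two conventions in the definition of the metric.

\section{Problem Formulation}
\label{sec:problem}

We write $\mathbf{X}^n$ for $(X_1,\dots,X_n)$ and $(x)_+$ for $\max\{x,0\}$. Entropies are in bits, and $h$ is the binary entropy function.

\subsection{System Model}

In slot $t=0,1,\dots$, the user issues $\delta_t\in\{0,1\}$ jobs and the attacker issues $a_t\in\{0,1\}$ jobs. The $\delta_t$ are i.i.d.\ Bernoulli$(\lambda)$, with $0<\lambda<1$. Each job needs one slot of service. Jobs are served in order of arrival, and ties go to the attacker. Let $q(t)$ be the number of jobs present just before the arrivals of slot $t$. Then $q(0)=0$ and
\begin{equation}
q(t+1)=\left(q(t)+a_t+\delta_t-1\right)_+ .
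\label{eq:lindley}
\end{equation}
The arrival time $A_i$ and departure time $D_i$ of the attacker's $i^{th}$ job satisfy
\begin{equation}
D_i=A_i+q(A_i)+1 .
\label{eq:read}
\end{equation}
So the attacker reads $q(t)$ in each slot with $a_t=1$.

An \emph{attack} chooses each $a_t$ as a function of a private random seed $U$, independent of the user, and of the readings from slots before $t$. It is \emph{admissible} if $\frac1N\sum_{t<N}a_t$ converges almost surely to a constant rate $\omega<1-\lambda$.

\begin{definition}
Fix an integer $T\geq1$. The slots $0,T,2T,\dots$ are the \emph{clock ticks}, and the user's \emph{job pattern} in clock period $k\geq 1$ is
\begin{equation}
X_k=\sum_{t=(k-1)T}^{kT-1}\delta_t .
\end{equation}
\end{definition}

\subsection{Privacy Metric}

Let $m$ be the number of attack jobs with $A_i\leq nT$, and write $O_n=(\mathbf{A}^m,\mathbf{D}^m)$ for the attacker's observation. By~\eqref{eq:read}, knowing $O_n$ is the same as knowing $a_0,\dots,a_{nT}$ and the readings made in these slots.

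\begin{definition}[after \cite{gkv}]
The user's \emph{privacy} is
\begin{equation}
\mathcal{P}^T=\inf_{\text{admissible attacks}}\ \limsup_{n\to\infty}\frac{H(\mathbf{X}^n\mid O_n)}{n}.
\label{eq:privacy}
\end{equation}
\end{definition}

In~\cite{gkv} this is written with $\min$ and $\lim$. The minimum has to be read as an infimum: the proof there lets $\omega\to1-\lambda$, and no single admissible attack attains zero (Appendix~\ref{app:inf}). Using $\limsup$ loses nothing, since our lower bound holds for $\liminf$ and the limit exists for our attacks (Appendix~\ref{app:limit}).

\section{Information Leakage in the FCFS Scheduler}
\label{sec:fcfs}

Let $e_t=1$ if the scheduler is idle in slot $t$, that is, if $q(t)+a_t+\delta_t=0$, and let $e_t=0$ otherwise. Then~\eqref{eq:lindley} becomes the conservation law
\begin{equation}
q(t+1)-q(t)=a_t+\delta_t+e_t-1 .
\label{eq:conserve}
\end{equation}
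We will sum it once from time zero and once over a clock period.

\subsection{Attack Strategy}
\label{sec:attack}

Suppose $T(1-\lambda)\geq1$. Fix an integer $M\geq2$, and cut time into \emph{frames} of $L=MT$ slots. Let $r$ be the largest integer strictly below $(1-\lambda)L$. Since $(1-\lambda)L\geq M$, we have $M-1\leq r<L$.

The attacker issues $r$ jobs per frame, at the same positions in every frame. He puts $M-1$ of them on the first $M-1$ ticks of the frame, and the rest on any other slots. Thus only the last tick of a frame can be missed, and the rate $\omega=r/L$ satisfies
\begin{equation}
0<1-\lambda-\omega\leq\frac{1}{MT}.
\label{eq:slack}
\end{equation}
The spare tick is needed only when $T(1-\lambda)=1$, where probing every tick would violate $\omega<1-\lambda$.

\subsection{An Upper Bound from the Idle Slots}

\begin{lemma}
\label{lem:idle}
Under an admissible attack of rate $\omega$, the mean idle fraction $p_N=\frac1N\sum_{t<N}\Pr(e_t=1)$ tends to $\epsilon=1-\lambda-\omega$.
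\end{lemma}
\begin{IEEEproof}
Put $I_N=\sum_{t<N}e_t$ and $W_N=\sum_{t<N}(1-a_t-\delta_t)$. Summing~\eqref{eq:conserve} gives $I_N=W_N+q(N)$. Let $s\leq N$ be the last time with $q(s)=0$. An idle slot $t$ leaves $q(t+1)=0$, so no slot in $[s,N)$ is idle, and $I_N=I_s=W_s$. Hence
\begin{equation}
W_N\leq I_N\leq\max_{0\leq s\leq N}W_s .
\end{equation}
By the strong law of large numbers, $W_N/N\to\epsilon>0$ almost surely. On such a path, for each $\eta>0$ there is a $C$ with $W_s\leq(\epsilon+\eta)s+C$ for all $s$, so the maximum is at most $(\epsilon+\eta)N+C$. Thus $I_N/N\to\epsilon$ almost surely. Since $0\leq I_N/N\leq1$, its mean $p_N$ has the same limit.
\end{IEEEproof}

\begin{lemma}
\label{lem:upper}
Suppose an admissible attack of rate $\omega$ issues a job at tick $kT$ for every $k\geq0$ outside a fixed set $K$ of density $\beta$. Then
\begin{equation}
\limsup_{n\to\infty}\frac{H(\mathbf{X}^n\mid O_n)}{n}\leq T\,h(1-\lambda-\omega)+2T\beta .
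\label{eq:upper}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Summing~\eqref{eq:conserve} over clock period $k$ gives
\begin{equation}
X_k=T+q(kT)-q((k-1)T)-\sum_{t=(k-1)T}^{kT-1}(a_t+e_t).
\label{eq:decode}
\end{equation}
Let $J$ be the set of $k\in\{1,\dots,n\}$ with $k-1\in K$ or $k\in K$, so that $|J|\leq2\beta n+o(n)$. For every other $k\leq n$, the observation $O_n$ supplies both queue lengths in~\eqref{eq:decode} and all the $a_t$. Hence $\mathbf{X}^n$ is a function of $O_n$, $(e_t)_{t<nT}$ and $(X_k)_{k\in J}$, and
\begin{equation}
H(\mathbf{X}^n\mid O_n)\overset{(a)}{\leq}\sum_{t<nT}H(e_t)+\sum_{k\in J}H(X_k)
\overset{(b)}{\leq}nT\,h(p_{nT})+T|J|.
\end{equation}
Here $(a)$ is subadditivity of entropy. Step $(b)$ holds because $h$ is concave and each $X_k$ is a function of $T$ bits. Divide by $n$ and apply Lemma~\ref{lem:idle}.
\end{IEEEproof}

\subsection{Zero Privacy of FCFS}

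\begin{theorem}
\label{thm:main}
If $T\geq1/(1-\lambda)$, then the FCFS scheduler has $\mathcal{P}^T=0$.
\end{theorem}
\begin{IEEEproof}
The attack of \S\ref{sec:attack} satisfies Lemma~\ref{lem:upper} with $\beta=1/M$. Since $h$ is increasing on $[0,\frac12]$, \eqref{eq:slack} and~\eqref{eq:upper} give
\begin{equation}
0\leq\mathcal{P}^T\leq T\,h\!\left(\frac{1}{MT}\right)+\frac{2T}{M}.
\end{equation}
Let $M\to\infty$.
\end{IEEEproof}

\begin{remark}
The randomized attack of~\cite{gkv} probes every tick, so Lemma~\ref{lem:upper} bounds its equivocation rate by $T\,h(1-\lambda-\omega)$. Also, this section used the Bernoulli assumption only through the law of large numbers. With privacy defined by~\eqref{eq:privacy}, Theorem~\ref{thm:main} therefore holds for any $\{0,1\}$-valued user process whose time average tends to $\lambda$ almost surely.
\end{remark}

\section{Shorter Clock Periods}
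\label{sec:short}

The proof of the main theorem is complete. This section shows that its hypothesis cannot be weakened. When $T(1-\lambda)<1$, the attacker must miss a positive fraction of the ticks, and he cannot tell on which side of a missed tick a job arrived.

\subsection{The Cost of a Missed Tick}

\begin{lemma}
\label{lem:swap}
For every attack and all $1\leq k\leq n$,
\begin{equation}
H(X_k\mid\mathbf{X}^{k-1},O_n)\geq2\lambda(1-\lambda)\Pr(a_{kT}=0).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $t=kT$. Let $G$ consist of $U$, the sum $\delta_{t-1}+\delta_t$, and all $\delta_s$ with $s\notin\{t-1,t\}$. Both $a_t$ and $c=q(t-1)+a_{t-1}$ are functions of $U,\delta_0,\dots,\delta_{t-2}$. So the event
\[
B=\{a_t=0,\ \delta_{t-1}+\delta_t=1\}
\]
is determined by $G$, and $\Pr(B)=2\lambda(1-\lambda)\Pr(a_t=0)$.

Fix a value of $G$ for which $B$ occurs. The pair $(\delta_{t-1},\delta_t)$ is then equally likely to be $(1,0)$ or $(0,1)$. By~\eqref{eq:lindley}, both cases give $q(t+1)=(c-1)_+$, and in neither does the attacker read $q(t)$. By induction on the slot, all his later actions and readings agree in the two cases. They therefore give the same $O_n$ but different values of $X_k$. Since $G$ determines $\mathbf{X}^{k-1}$, we conclude that $H(X_k\mid\mathbf{X}^{k-1},O_n)\geq H(X_k\mid G,O_n)\geq\Pr(B)$.
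\end{IEEEproof}

\subsection{A Lower Bound on Privacy}

\begin{theorem}
\label{thm:lower}
If $T<1/(1-\lambda)$, then the FCFS scheduler has
\begin{equation}
\mathcal{P}^T\geq2\lambda(1-\lambda)\bigl(1-T(1-\lambda)\bigr)>0 .
\label{eq:lower}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take any admissible attack. At least $n-m$ of the ticks $T,2T,\dots,nT$ carry no attack job. The chain rule and Lemma~\ref{lem:swap} give
\[
H(\mathbf{X}^n\mid O_n)\geq2\lambda(1-\lambda)\left(n-\mathbb{E}[m]\right).
\]
By bounded convergence, $\mathbb{E}[m]/n\to\omega T<(1-\lambda)T$. Divide by $n$ and take the lower limit.
\end{IEEEproof}

\begin{remark}
The values $\lambda=0.6$ and $T=2$ satisfy $T\geq\lfloor1/(1-\lambda)\rfloor$, yet $\mathcal{P}^T\geq0.096$. So the floor in~\cite{gkv} must be replaced by a ceiling. For $T=1$, positivity already follows from~\cite[Theorem~4.3]{gk}. If also $\lambda\leq\frac12$, the formula there gives the equivocation rate $2\lambda^2(1-\lambda)$, which equals the bound in~\eqref{eq:lower}.
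\end{remark}

\section{Conclusion}
\label{sec:con}

For a Bernoulli user of rate $0<\lambda<1$ and unit jobs, the FCFS scheduler has zero privacy exactly when $T(1-\lambda)\geq1$. In that range the attacker can probe nearly every tick while leaving almost no capacity unused. Conservation of jobs then bounds his uncertainty by the entropy of a few idle slots and a few unprobed periods, with no steady-state analysis of the queue.

\appendix

The two facts below justify the conventions in~\eqref{eq:privacy}. Neither is used in Sections~\ref{sec:fcfs} and~\ref{sec:short}.

\subsection{Zero Is Not Attained}
\label{app:inf}

Every admissible attack has $\liminf_n H(\mathbf{X}^n\mid O_n)/n\geq h(\lambda)(1-\lambda-\omega)>0$.

\begin{IEEEproof}
Let $t$ be a slot of period $k\leq n$, and let $G$ consist of $U$ and all $\delta_s$ with $s\neq t$. The event $\{q(t)+a_t=0\}$ is determined by $G$ and contains $\{e_t=1\}$. On this event $q(t+1)=0$ for either value of $\delta_t$. So $G$ determines $O_n$ there, while $X_k$ is $\delta_t$ plus a function of $G$. Hence
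\[
H(X_k\mid\mathbf{X}^{k-1},O_n)\geq H(X_k\mid G,O_n)\geq h(\lambda)\Pr(e_t=1).
\]
Averaging over the $T$ slots of the period and summing over $k$ gives $H(\mathbf{X}^n\mid O_n)\geq n\,h(\lambda)\,p_{nT}$. Now apply Lemma~\ref{lem:idle}.
\end{IEEEproof}

\subsection{Existence of the Limit}
\label{app:limit}

For the attack of \S\ref{sec:attack}, $H(\mathbf{X}^n\mid O_n)/n$ converges. Theorem~\ref{thm:main} thus remains true if~\eqref{eq:privacy} is restricted to attacks for which the limit exists.

\begin{IEEEproof}
Write $F_n=H(\mathbf{X}^n\mid O_n)=H(\mathbf{X}^n,O_n)-H(O_n)$ and $Q_j=q(jL)$. For $j\geq1$, let $Y_j$ list the $M$ job patterns of frame $j$, and let $V_j$ list the readings at times in $((j-1)L,jL]$. The last entry of $V_j$ is $Q_j$, and $O_{jM}$ is equivalent to $\mathbf{V}^j$. The pair $(Y_j,V_j)$ is a fixed function of $Q_{j-1}$ and of the $L$ bits $\delta_t$ of frame $j$, which are independent of the earlier frames. Applying the chain rule to both terms of $F_{jM}$ gives
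\[
F_{jM}=\sum_{i=1}^{j}H(Y_i\mid V_i,Q_{i-1})=\sum_{i=1}^{j}\mathbb{E}[f(Q_{i-1})],
\]
where $f(x)$ is the value of $H(Y_1\mid V_1)$ for a queue started with $x$ jobs. If $x\geq L$, the frame has no idle slot, and increasing $x$ only shifts the readings. So $f(x)=f(L)$ for $x\geq L$, and
\[
\mathbb{E}[f(Q_j)]=f(L)+\sum_{x<L}\bigl(f(x)-f(L)\bigr)\Pr(Q_j=x).
\]

We now use the monotonicity argument of Loynes~\cite{loynes}. The variable $Q_{j+1}$ results from running $j$ frames from $Q_1\geq0$, whereas $Q_j$ results from running $j$ frames from $0$. Since~\eqref{eq:lindley} is monotone in $q(t)$, each $\Pr(Q_j\leq x)$ is nonincreasing in $j$, and so converges. Hence $\mathbb{E}[f(Q_j)]$ converges, and so does its Ces\`aro mean $F_{jM}/j$.

Finally, let $jM\leq n<(j+1)M$. Each of $H(\mathbf{X}^n,O_n)$ and $H(O_n)$ exceeds its value at $jM$ by an amount in $[0,L]$, because the new data are a function of $Q_j$ and $L$ further bits. Thus $|F_n-F_{jM}|\leq L$, and $F_n/n$ converges.
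\end{IEEEproof}

\end{document}
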